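# Drift determines co-integration in piecewise affine error correction models with bounded impulse responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study error correction models whose adjustment term is a continuous piecewise affine function of the levels, such as reversion to the minimum or the median of a group. We assume that products of the regime matrices are bounded and that the homogeneous noise-free recursion converges. The innovations are i.i.d., with an exponential moment and a smooth positive density of finite Fisher information. No co-integrating vectors, rank or common loadings are specified, and the intercept is unrestricted.

We prove that a linear combination of the series stays at a bounded mean square distance from its linear trend exactly when its long-run drift is insensitive to small changes of the intercept. Every other combination has variance of order $t$. For an open set of intercepts of full measure we obtain a Granger representation, in which the derivative of the drift takes the place of the long-run impact matrix. Under a restriction on momentum, this gives a necessary and sufficient condition for co-integration when populations on a network revert to arbitrary rank statistics.

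## 1 Introduction

In a linear vector autoregression, the combinations of the series that stay in equilibrium can be read off from the coefficient matrices. This is the content of the Granger representation theorem (Engle & Granger, 1987; Johansen, 1995). When error correction switches between regimes, the answer also depends on which regimes the process visits, and the coefficients alone do not tell us that.

The minimum reversion model of Kleinow & Vellekoop (2018) shows the difficulty. Each population in that model is pulled towards the current best performer. The authors prove co-integration when intercepts and reversion rates are common and there is no autoregressive term. For two populations they also compute an additional drift that is created purely by the noise. They propose replacing the minimum by other rank statistics as a subject for further research.

We show that, in a large class of models, the drift determines the co-integration. Let $\chi(\mu)$ be the long-run drift vector when the intercept is $\mu$. Under assumptions (A1)–(A3) below, we prove that

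> $\beta$ is a co-integrating vector at $\mu$ if and only if $\beta'\chi$ is constant near $\mu$.

This holds at every intercept, including the boundary cases where a group is on the point of breaking away. The variance of a linear combination is either bounded or of order $t$, so no intermediate order of integration can occur. For almost every intercept the common trends are asymptotically Brownian, and their number is the rank of the derivative of $\chi$. Since $\chi$ depends on the innovations, the co-integration rank can depend on them too.

Existing representation theorems for nonlinear models build the long-run structure into their hypotheses. Balke & Fomby (1997), Bec & Rahbek (2004) and Saikkonen (2008) let the adjustment depend on given equilibrium errors $\beta'\kappa_t$. Duffy, Mavroeidis & Wycherley (2023) treat a single threshold under rank conditions and a restriction on the intercept. The closest general result is that of Duffy & Mavroeidis (2024). They require the range of the adjustment term to be a linear space containing the intercept, and a joint spectral radius to be below one. The range condition already fails for minimum reversion. The last two papers allow nonlinearity in contemporaneous and lagged terms, which we do not, so their classes of models are not contained in ours.

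For monotone, translation equivariant recursions, Vincent (1997) and Merlet (2008) give laws of large numbers, and Merlet (2007) gives a central limit theorem with one common trend under a memory loss assumption. Our criterion for rank statistics is a stochastic counterpart of the eigenvector criteria of Akian, Gaubert & Hochart (2020) and Lins (2023).

The proofs borrow several ideas. Discounting is used to find the drift, as in Kohlberg (1980). Reduced systems and fluid limits come from Fayolle, Malyshev & Menshikov (1995) and Dai (1995). We also use a scaling argument of Bénilan & Crandall (1981) and the martingale approximation of Gordin (1969).

Section 2 specifies the model and proves the two general theorems. Section 3 applies them to reversion to rank statistics, and Section 4 lists what remains open.

## 2 Piecewise Affine Error Correction Model

### 2.1 Specification

Let $\kappa_t\in\mathbb R^C$ have fixed initial values and satisfy

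$$\Delta\kappa_{t+1}=\mu+\Pi(\kappa_t)+\sum_{i=1}^{p-1}\Gamma_i\,\Delta\kappa_{t+1-i}+\varepsilon_{t+1},\qquad t\ge0. \tag{1}$$

The function $\Pi$ is continuous. It is affine on each of the regions, or regimes, cut out by finitely many hyperplanes $\{a_h'x=b_h\}$. We write $\hat\Pi(x)=\lim_{s\to\infty}\Pi(sx)/s$ and $\Gamma=I-\sum_i\Gamma_i$, and make three assumptions.

**(A1)** The finite products of the companion matrices of the regimes form a bounded set.

**(A2)** Every solution of $\Delta\kappa_{t+1}=\hat\Pi(\kappa_t)+\sum_i\Gamma_i\Delta\kappa_{t+1-i}$ converges.

**(A3)** The $\varepsilon_t$ are i.i.d. with mean zero, and $\mathbb Ee^{a|\varepsilon_1|}<\infty$ for some $a>0$. They have a positive $C^1$ density $f$ with $\int|\nabla f|^2/f<\infty$.

Assumption (A1) makes impulse responses uniformly bounded, and (A2) excludes seasonal unit roots. For linear $\Pi$ they say that the powers of the companion matrix converge. This is the usual condition for a system that is at most I(1). Assumption (A3) covers all nonsingular Gaussian laws.

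**Theorem 1.** *Assume (A1)–(A3). There is a Lipschitz function $\chi$ such that $\kappa_t/t\to\chi(\mu)$ almost surely. Fix any $\mu$ and put $y_t=\kappa_t-t\chi(\mu)$. There is a set $\mathcal Z=\mathcal Z(\mu)$, a finite union of closed polyhedral cones, with the following properties.*

*(i) For all small $w\in\mathbb R^C$ and all small $z\in\mathcal Z$,*
$$\chi(\mu+w)-\chi(\mu)\in\mathcal Z,\qquad \chi(\mu+\Gamma z)=\chi(\mu)+z .$$

*(ii) There is a constant $K$ such that for all $t\ge1$ and $r\ge0$,*
$$\mathbb E\max_{s\le t}|y_s|^2\le Kt,\qquad \mathbb P\{d(y_t,\mathcal Z)>r\}\le Ke^{-r/K}.$$

*(iii) For every $z\in\mathcal Z$ and $\delta>0$, $\ \liminf_t\mathbb P(|t^{-1/2}y_t-z|<\delta)>0$.*

*(iv) Let $\beta\in\mathbb R^C$. If $\beta'\chi$ is constant near $\mu$, then $\beta'y_t$ has exponential tails, uniformly in $t$. Otherwise*
$$0<\liminf_t t^{-1}\operatorname{Var}(\beta'\kappa_t)\le\limsup_t t^{-1}\operatorname{Var}(\beta'\kappa_t)<\infty .$$

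We call $\beta$ *co-integrating* in the first case of (iv). By (ii) and (iii), the sequence $t^{-1/2}y_t$ is tight and each of its limit laws has support exactly $\mathcal Z$. By (i), this support is determined by the drift.

The proof takes up Sections 2.2–2.4. The letter $K$ denotes constants that may change from line to line.

### 2.2 Reduced systems and their drift

Put $n=Cp$, $X_t=(\kappa_t,\dots,\kappa_{t-p+1})$, $\iota w=(w,0,\dots,0)$ and $\xi_t=\iota\varepsilon_t$. Then (1) becomes

$$X_{t+1}=F(X_t)+\xi_{t+1}. \tag{2}$$

Let $\|x\|=\sup_A|Ax|$, where $A$ ranges over the identity and the products in (A1). Each companion matrix has norm at most one. Following line segments through the regimes, we see that $F$ is nonexpansive: $\|F(x)-F(x')\|\le\|x-x'\|$. Distances in $\mathbb R^n$ refer to this norm.

We call a map $F:\mathbb R^n\to\mathbb R^n$ *admissible* if it is nonexpansive and piecewise affine, and the iterates of $\hat F(x)=\lim_s F(sx)/s$ converge from every starting point. The map in (2) is admissible. Until Section 2.4, $F$ is any admissible map. We scale its hyperplanes so that $|a_h'x|\le\|x\|$, and put $b=\max_h|b_h|$. The difference $F-\hat F$ is bounded, because $s\mapsto F(sx)/s$ is continuous and piecewise of the form $Ax+c/s$, with $c$ in a finite set.

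An *$F$-solution* is a solution of (2), and $X^x$ is the one that starts at $x$. If $\tilde X$ satisfies (2) with additional errors $e_t$, then

$$\|\tilde X_t-X_t\|\le\|\tilde X_0-X_0\|+\sum_{s<t}\|e_s\|. \tag{3}$$

Let $\phi$ be 1-Lipschitz. By (3), the martingale differences of $\phi(X^x_t)$ are bounded by $\|\xi_s\|+\mathbb E\|\xi_1\|$. Their conditional moment generating functions are therefore at most $e^{K\theta^2}$ for small $|\theta|$. Chernoff's bound gives, uniformly in $x$ and $F$,

$$\mathbb P\{|\phi(X^x_t)-\mathbb E\phi(X^x_t)|>r\}\le2\exp\{-\min(r,r^2/t)/K\}. \tag{4}$$

Write $\operatorname{Fix}F=\{z:\hat F(z)=z\}$. The *sign pattern* of $z$ is $(\operatorname{sign}a_h'z)_h$. Let $\rho(z)$ be the smallest nonzero value of $|a_h'z|$, or $\infty$ if there is none. The first lemma describes the dynamics far away in the direction $z$.

**Lemma 1.** *For $z\in\operatorname{Fix}F$, the vector $F(x+sz)-sz$ is constant for large $s$. Call it $F_z(x)$.*

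*(a) The map $F_z$ is admissible, with hyperplanes those of $F$ for which $a_h'z=0$. It depends only on the sign pattern of $z$, and $F_z(x+sz)=F_z(x)+sz$ for all real $s$.*

*(b) If $\|x\|+b<\rho(z)$, then $F(z+x)=z+F_z(x)$.*

*(c) If $\|w\|<\rho(z)$, then $z+w\in\operatorname{Fix}F$ if and only if $w\in\operatorname{Fix}F_z$. In that case $F_{z+w}=(F_z)_w$.*

*Proof.* For each vector of signs of $(a_h'y-b_h)_h$ that occurs, choose an affine map that agrees with $F$ at the points $y$ having those signs. For $y=x+sz$ and large $s$, the $h$th sign is that of $a_h'z$ if this is nonzero, and that of $a_h'x-b_h$ otherwise. Under the condition in (b), this holds for all $s\ge1$.

If $Ay+c$ is the corresponding affine map, then $Az=\hat F(z)=z$. Hence $F(x+sz)-sz=Ax+c$. This proves (b), and all of (a) except the convergence of iterates.

If $\|w\|<\rho(z)$, then (b) gives $F(x+s(z+w))=sz+F_z(x+sw)$ for large $s$. It follows that $\hat F(z+w)=z+\widehat{F_z}(w)$, and (c) follows too. The ball $\|w\|<\rho(z)$ is invariant under $\widehat{F_z}$. The iterates of $\widehat{F_z}$ therefore converge on that ball, and by homogeneity they converge everywhere. ∎

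Taking $x=0$ in this proof shows that $\hat F$ is linear on the convex cone of points with a given sign pattern.

The next lemma shows that the process can be steered along $\operatorname{Fix}F$.

**Lemma 2.** *Let $z\in\operatorname{Fix}F$, let $Y$ be the $F_z$-solution from $0$, and put $R_t=\max_{s\le t}\|Y_s\|$. Let $\gamma_s=\gamma_0+sq$ be nonnegative for $0\le s\le t$. Then the $(F+qz)$-solution $X$ from $\gamma_0z$ satisfies*
$$\max_{s\le t}\|X_s-\gamma_sz\|\le K(1+R_t),$$
*where $K$ depends only on $F$.*

*Proof.* For each sign pattern occurring in $\operatorname{Fix}F$, fix a representative $z^*\in\operatorname{Fix}F$ with $\rho(z^*)\ge1$. Take the representative with the pattern of $z$, and put $u_s=\gamma_sz+(1+b+R_t)z^*$. Then $u_s\in\operatorname{Fix}F$ has the same pattern, and $\rho(u_s)>b+R_t$. By Lemma 1(b), $u_s+Y_s$ is an $(F+qz)$-solution up to time $t$. Now apply (3) path by path. ∎

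**Lemma 3.** *There is a vector $v=\chi(F)\in\operatorname{Fix}F$ such that $X_t^x/t\to v$ almost surely and in $L^1$, for every $x$.*

*Proof.* For $0<\delta<1$, the contracting recursion $V_{t+1}=(1-\delta)F(V_t)+\xi_{t+1}$ has a stationary solution, with $\mathbb E\|V_0\|\le K/\delta$. A change in $\xi_{-j}$ reaches $V_0$ reduced by at least the factor $(1-\delta)^j$. Burkholder's inequality thus gives
$$\mathbb E\|V_0-\mathbb EV_0\|^4\le K/\delta^2 .$$
Let $\delta\to0$ along a sequence for which $\delta\mathbb EV_0$ converges, to $v$ say. Then $\delta V_0\to v$ and $\delta F(V_0)\to\hat F(v)$ in $L^1$. The recursion and stationarity give $\hat F(v)=v$.

The sequence $V_t+tv$ satisfies (2) with errors
$$e_t=\{v-\delta F(V_t)\}+\{F(V_t)+tv-F(V_t+tv)\}.$$
The first term tends to zero in $L^1$. The second vanishes if $v=0$, so suppose $v\neq0$ and put $W=V_t-v/\delta$. By Lemma 1(b), the second term vanishes when $\|W\|+b<\rho(v)/\delta$. For small $\delta$ it therefore vanishes at $W=0$, and so its norm is always at most $2\|W\|$.

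Since $\|\mathbb EW\|=o(1/\delta)$, the fourth moment bound shows that the expected norm of the second term is at most $K\delta^3\delta^{-2}$. Hence $\sup_t\mathbb E\|e_t\|\to0$. By (3),
$$\limsup_t\mathbb E\|X_t^x/t-v\|\le\sup_t\mathbb E\|e_t\|,$$
so the left side is zero. Almost sure convergence follows from (4) and the Borel–Cantelli lemma. ∎

By (3), the map $w\mapsto\chi(F+w)$ is 1-Lipschitz.

### 2.3 Attraction to a cone

Call $F$ *centred* if $\chi(F)=0$. Throughout this subsection $F$ is admissible and centred. Define
$$Z=Z(F)=\{z\in\operatorname{Fix}F:\chi(F_z)=0\},$$
$$L=L(F)=\{l:F(x+sl)=F(x)+sl\text{ for all }x\text{ and all real }s\}.$$
The set $L$ is a linear space contained in $Z$. For $z\in Z$ we have $L(F_z)\supset L+\mathbb Rz$.

Lemma 2 with $\gamma_s=0$ shows that any admissible map with a centred reduction is itself centred. If $z_k\in Z$ and $z_k\to z$, then $F_{z_k}=(F_z)_{z_k-z}$ for large $k$. Hence $z\in Z$, and $Z$ is closed.

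For each sign pattern, the points of $Z$ with that pattern form either the empty set or the intersection of a subspace with a relatively open polyhedral cone. So $Z$ is a finite union of closed polyhedral cones, on each of which no $a_h'z$ takes both signs.

**Lemma 4.** *There is an integer $T\geq1$ such that, as $r\to\infty$ through the integers,*
$$\sup_{x:\,d(x,Z)\le r}\mathbb P\{d(X^x_{Tr},Z)>r/16\}\to0 .$$

*Proof. Step 1: starting points of size $O(r)$.* The function $g(u)=\chi(F_u)$ takes finitely many values on $\operatorname{Fix}F$. Let $\gamma>0$ be a lower bound for its nonzero norms. We show that for $M>0$ and any integer $T>2M/\gamma$,

$$\sup_{\|x\|\le Mr}r^{-1}\,\mathbb E\,d(X^x_{Tr},Z)\to0. \tag{5}$$

Let $z\in\operatorname{Fix}F$. The Markov property and (3) give
$$\|\mathbb EX^{rz}_{t+1}-\mathbb EX^{rz}_t\|\le\mathbb E\|X^{rz}_1-rz\|\le K .$$
By the Arzelà–Ascoli theorem and (4), every sequence $r\to\infty$ has a subsequence along which $r^{-1}X^{rz}_{\lfloor\theta r\rfloor}\to m(\theta)$ in $L^1$ for all $\theta\ge0$. The path $m$ is deterministic and Lipschitz. Dividing (2) by $r$ shows that $m(\theta)\in\operatorname{Fix}F$.

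Put $u=m(\theta)$, and take $\sigma>0$ with $\sigma\|g(u)\|<\rho(u)$. Let $Y$ be the $F_u$-solution from $0$. By Lemmas 1(b) and 3, with probability tending to one, $ru+Y_s$ is the $F$-solution from $ru$ for $s\le\sigma r+1$. Restarting at time $\lfloor\theta r\rfloor$ and using (3), we obtain

$$m(\theta+\sigma)=m(\theta)+\sigma g(m(\theta))\quad\text{for all small }\sigma\ge0. \tag{6}$$

Two continuous paths that satisfy (6) at every $\theta$ and start at the same point coincide. Indeed, an interval of agreement includes its endpoint and extends beyond it. So the limit $m(\theta)=\Phi_\theta(z)$ does not depend on the subsequence.

The map $\Phi_\theta$ is nonexpansive, and $\Phi_\theta(0)=0$. Since $g(au)=g(u)$ for $a>0$, uniqueness also gives $\Phi_{a\theta}(z)=a\Phi_\theta(z/a)$. Taking $a=1+\sigma/\theta$, we find
$$\|\Phi_{\theta+\sigma}(z)-\Phi_\theta(z)\|\le a\|z/a-z\|+(a-1)\|z\|=2\sigma\|z\|/\theta .$$
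Thus $\|g(\Phi_\theta(z))\|\le2\|z\|/\theta$. It follows that $\Phi_\theta(z)\in Z$ whenever $\theta>2\|z\|/\gamma$.

Now let $\|x\|\le M$ and $z=\lim_k\hat F^k(x)$. Then $z\in\operatorname{Fix}F$ and $\|z\|\le M$. For fixed $k$ we have $r^{-1}X^{rx}_k\to\hat F^k(x)$ in $L^1$. Restarting at time $k$ and letting $k\to\infty$ gives $r^{-1}X^{rx}_{Tr}\to\Phi_T(z)\in Z$ in $L^1$. The functions $x\mapsto r^{-1}\mathbb E\,d(X^{rx}_{Tr},Z)$ are 1-Lipschitz, so their convergence is uniform on the ball. This proves (5).

*Step 2: arbitrary starting points.* Choose unit generators for the cones that make up $Z$, at most $N\ge1$ for each cone. Let $c_0>0$ be a lower bound for the nonzero values of $|a_h'e|$ over all generators $e$. Put $D=\max(2,10N/c_0)$ and $M=2ND^N$. Choose $T$ so that (5) holds for each of the finitely many maps $F_u$, $u\in Z$.

Suppose $\|x-z\|\le r$, where $z=\sum_j\theta_je_j$ lies in one of the cones and $\theta_j\ge0$. For some $i\in\{0,\dots,N\}$, the interval $(D^ir,D^{i+1}r]$ contains no $\theta_j$. Let $u$ be the sum of the terms with $\theta_j>D^{i+1}r$, and put $q=ND^ir$. The signs of the $a_h'e_j$ do not conflict, so
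$$u\in Z,\qquad\|x-u\|\le2q\le Mr,\qquad\rho(u)\ge10q .$$

Let $Y$ be the $F_u$-solution from $x-u$. Since $F_u$ is centred, $\max_{s\le Tr}\|Y_s\|\le3q$ with probability tending to one, uniformly in $x$. On this event, and for large $r$, Lemma 1(b) gives $X^x_{Tr}=u+Y_{Tr}$.

A point $w\in Z(F_u)$ nearest to $Y_{Tr}$ has $\|w\|\le6q$, so $u+w\in Z$ by Lemma 1(c). Hence $d(X^x_{Tr},Z)\le d(Y_{Tr},Z(F_u))$, and (5) for $F_u$ completes the proof. ∎

**Lemma 5.** *There is $\delta_0>0$ with the following property. For each $x$ there is a $K$ such that, for all $\|w\|\le\delta_0$, the $(F+w)$-solution from $x$ satisfies*
$$\mathbb P\{d(X_t,Z)>r\}\le Ke^{-r/K}\qquad\text{for all }t,r\ge0 .$$

*Proof.* Take $\delta_0=1/(8T)$. It suffices to consider large integers $r$. By Lemma 4 and (4), an $F$-solution that starts within distance $r$ of $Z$ is within $r/4$ of $Z$ after $Tr$ steps, except with probability $2e^{-r/K}$. By (3), the same holds for $(F+w)$-solutions with $r/2$ in place of $r/4$.

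Put $r_j=2^jr$ and $t_j=t-T(r_1+\dots+r_j)$. Let $k\geq0$ be the largest index with $t_k\ge0$, so that $t_k<2Tr_k$. Up to time $t_k$, the term $w$ displaces the solution by at most $r_k/4$. Since $F$ is centred, Lemma 3 and (4) give $\|X_{t_k}\|\le r_k$, except with probability $2e^{-r_k/K}$.

Apply the first paragraph on the intervals $[t_j,t_{j-1}]$ for $j=k,\dots,1$. This gives $d(X_t,Z)\le r$, except with probability $K\sum_{j\ge0}e^{-2^jr/K}$. ∎

**Lemma 6.** *Suppose $Z=L$. There is a Lipschitz map $H:\mathbb R^n\to L$ such that $H(x+l)=H(x)+l$ for $l\in L$, and $\mathbb EH(X_1^x)=H(x)$ for all $x$.*

*Proof.* Let $P$ be a linear projection onto $L$. Then $U_t=X_t-PX_t$ is a Feller Markov chain on $\ker P$. By Lemma 5 it has uniformly exponential tails. Any limit point $\pi$ of the time averages of its laws is therefore an invariant law with exponential tails.

If $X_0\sim\pi$, the increments $X_{t+1}-X_t=F(U_t)-U_t+\xi_{t+1}$ are stationary. Their mean must equal $\chi(F)=0$, so $\mathbb EX_t=\mathbb EX_0$. By (3), $\sup_t\|\mathbb EX_t^x\|\le\|x\|+K$.

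The maps $H_k(x)=k^{-1}\sum_{t<k}P\,\mathbb EX_t^x$ are thus locally bounded and uniformly Lipschitz. They commute with translations by $L$, and
$$\mathbb EH_k(X_1^x)-H_k(x)=k^{-1}P(\mathbb EX_k^x-x)\to0 .$$
Any locally uniform limit point serves as $H$. ∎

In the setting of Lemma 6 we have the decomposition

$$X_t=H(X_t)+\{U_t-H(U_t)\}. \tag{7}$$

The first term is a martingale. Its increments equal $H(F(U_t)+\xi_{t+1})-H(U_t)$, and they are bounded in norm by $K(1+\|\xi_{t+1}\|)$.

**Lemma 7.** *For every centred $F$ and every $x$, we have $\mathbb E\max_{s\le t}\|X_s^x\|^2\le Kt$ for $t\geq1$.*

*Proof.* By (3) we may take $x=0$. If $Z=L$, use (7), Doob's inequality and $\sup_s\mathbb E\|U_s\|^2<\infty$. Otherwise choose $z\in Z\setminus L$. Then $F_z$ is centred and $\dim L(F_z)>\dim L$. By induction on $n-\dim L$, the bound holds for $F_z$. Lemma 2 with $\gamma_s=0$ transfers it to $F$. ∎

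### 2.4 Proof of Theorem 1

Let $F$ again be the map in (2), and write $\bar z=(z,\dots,z)$. Then $\operatorname{Fix}F=\{\bar z:\hat\Pi(z)=0\}$. By Lemma 3, $\chi(F)=\bar v$ for some $v$, and we set $\chi(\mu)=v$. This function is Lipschitz, and $\hat\Pi(\chi(\mu))=0$.

*Removing the trend.* Put $G=F_{\bar v}-\bar v$ and $\tilde X_t=X_t-t\bar v$. By Lemma 1(b), $\tilde X_{t+1}=G(\tilde X_t)+\xi_{t+1}$ whenever $t\geq 1$ and $\|\tilde X_t\|+b<t\rho(\bar v)$. Let $\tau$ be the first time from which this inequality always holds. By Lemma 3 and (4), $\tau$ has exponential tails.

Let $Y$ be the $G$-solution from $X_0$. The distance between $\tilde X$ and $Y$ cannot increase after time $\tau$, so

$$\sup_t\|\tilde X_t-Y_t\|\le K\Big(1+\tau+\sum_{s\le\tau}\|\xi_s\|\Big). \tag{8}$$

The right side has exponential tails. In particular, $G$ is centred.

The lagged blocks of $\hat G$ are shifts, so every element of $\operatorname{Fix}G$ has the form $\bar z$. Define
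$$\mathcal Z=\{z:\bar z\in Z(G)\}.$$
Part (ii) follows from (8) and Lemmas 5 and 7.

*Part (i).* If $\|w\|<\rho(\bar v)$, any $(G+w)$-solution $Y'$ has $\limsup_t\|Y'_t\|/t\le\|w\|$. By Lemma 1(b), $Y'_t+t\bar v$ eventually satisfies the recursion for $F+w$. Hence

$$\chi(F+w)=\bar v+\chi(G+w). \tag{9}$$

For small $w$, Lemma 5 gives $\chi(G+w)\in Z(G)$. This proves the first claim.

Put $z^\circ=(0,z,2z,\dots,(p-1)z)$. Direct substitution in (1) gives $F(x+z^\circ)+\bar z=F(x)+\iota\Gamma z+z^\circ$, and $G$ inherits this identity. Therefore

$$Y'\text{ is a }(G+\iota\Gamma z)\text{-solution}\iff Y'+z^\circ\text{ is a }(G+\bar z)\text{-solution}. \tag{10}$$

For $z\in\mathcal Z$, Lemma 2 with $\gamma_s=s$ gives $\chi(G+\bar z)=\bar z$. Together with (9) and (10), this proves the second claim.

*Part (iii).* We use the following consequence of (A3); see van der Vaart (1998, Lemma 7.6, Theorem 7.2 and Example 6.5). If $w_k=O(k^{-1/2})$, the laws of $(\varepsilon_s+w_k)_{s\le k}$ and $(\varepsilon_s)_{s\le k}$ are contiguous. Thus events whose probabilities are bounded away from zero under the first laws have the same property under the second.

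Fix $M,\delta>0$. We claim that there are $\theta\in(0,1/2)$ and $c_1>0$ such that, with $k=\lfloor\theta t\rfloor$,

$$\mathbb P(\|Y_k^0-u\|\le\delta\sqrt t)\ge c_1,\qquad\mathbb P(\|Y_k^u\|\le\delta\sqrt t)\ge c_1 \tag{11}$$

for all large $t$ and all $u=\bar z\in Z(G)$ with $\|u\|\le M\sqrt t$.

Apply Lemma 2, and apply Lemma 7 to the finitely many maps $G_u$. With probability at least $1/2$, the $(G+u/k)$-solution from $0$ is within $K\sqrt k$ of $u$ at time $k$. Here $K$ does not depend on $u$. Choose $\theta$ so that $K\sqrt\theta<\delta/2$.

By (10) and (3), this solution differs by $O(t^{-1/2})$ from the $G$-solution from $0$ driven by $\varepsilon_s+\Gamma z/k$. The shift $\Gamma z/k$ is $O(k^{-1/2})$. Contiguity, applied along any sequence of admissible points $u$, gives the first bound in (11) uniformly. The second follows in the same way from the $(G-u/k)$-solution that starts at $u$.

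Now fix $z\in\mathcal Z$. By Lemmas 5 and 7 we can choose $M\ge\|\bar z\|$, independently of $\theta$, with the following property for large $t$. With probability at least $1/2$, $Y_{t-2k}$ is within $\delta\sqrt t$ of some $u\in Z(G)$ with $\|u\|\le M\sqrt t$.

Use (11) to move from $u$ to $0$ in $k$ steps, and from $0$ to $\sqrt t\,\bar z$ in another $k$ steps. The Markov property and (3) give
$$\mathbb P(\|Y_t-\sqrt t\,\bar z\|\le3\delta\sqrt t)\ge c_1^2/2 .$$
With (8), this proves (iii).

*Part (iv).* By (i), $\beta'\chi$ is constant near $\mu$ exactly when $\beta\perp\mathcal Z$. In that case $|\beta'y_t|\le|\beta|\,d(y_t,\mathcal Z)$, and (ii) applies. Otherwise take $z\in\mathcal Z$ with $\beta'z\ne0$. By (iii), $t^{-1/2}\beta'y_t$ is near $0$, and also near $\beta'z$, with probabilities bounded away from zero. This gives the lower bound on the variance, and (ii) gives the upper bound. ∎

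### 2.5 An analysis of the regular case

Call $\mu$ *regular* if each of the functions $a_h'\chi$ is either nonzero at $\mu$ or identically zero near $\mu$.

**Theorem 2.** *Assume (A1)–(A3). The regular intercepts form an open set whose complement has Lebesgue measure zero. For regular $\mu$ the following hold.*

*(i) $\mathcal Z$ is a linear space. It is spanned by the zeros of $\hat\Pi$ that have the same sign pattern as $\chi(\mu)$.*

*(ii) For a constant $A$ depending on the initial values,*
$$\kappa_t=A+t\chi(\mu)+\sum_{s=1}^t\eta_s+u_t,\qquad\eta_s\in\mathcal Z .$$
*As $t\to\infty$, the law of $(\eta_{t+s},u_{t+s})_{s\ge1}$ converges in total variation to that of a stationary, ergodic, square integrable sequence in which $\eta$ is a martingale difference sequence.*

*(iii) The process $(t^{-1/2}y_{\lfloor\theta t\rfloor})_{\theta\in[0,1]}$ converges weakly to a Brownian motion whose covariance matrix has range exactly $\mathcal Z$.*

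*(iv) The function $\chi$ is differentiable at $\mu$, and $D\chi(\mu)$ has range $\mathcal Z$. If $\mathcal Z\neq\{0\}$, then*
$$D\chi(\mu)=\beta_\perp(\alpha_\perp'\Gamma\beta_\perp)^{-1}\alpha_\perp',$$
*where the columns of $\beta_\perp$ and $\alpha_\perp$ are bases of $\mathcal Z$ and of $(\ker D\chi(\mu))^\perp$.*

*Proof.* Openness follows from the continuity of $\chi$. Suppose $a_h'\chi$ vanishes at $\mu$ but not identically near $\mu$. By Theorem 1(i) there is $z\in\mathcal Z$ with $a_h'z\ne0$, and $a_h'\chi(\mu+s\Gamma z)=sa_h'z$ for small $s\ge0$. So $a_h'\chi$ does not have derivative zero at $\mu$. But a Lipschitz function has derivative zero almost everywhere on its zero set (Evans & Gariepy, 1992, §3.1). The irregular intercepts therefore form a null set.

(i) Let $\mu$ be regular and $z\in\mathcal Z$. By Theorem 1(i), $a_h'z=0$ whenever $a_h'v=0$, that is, for every hyperplane of $G$. Lemma 1(a) gives $G_{\bar z}=G_0=G$ and $\bar z\in L(G)$. Hence $Z(G)=L(G)$.

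If $z$ is a zero of $\hat\Pi$ with the sign pattern of $v$, then $F_{\bar z}=F_{\bar v}$, so $\bar z\in L(G)$. Conversely, for small $z\in\mathcal Z$, both $v$ and $v+z=\chi(\mu+\Gamma z)$ are such zeros.

(ii) Take $H$, $U$ and $\pi$ from Lemma 6 applied to $G$. Let $A$, $\eta_t$ and $u_t$ be the first blocks of $H(\tilde X_0)$, $H(\tilde X_t)-H(\tilde X_{t-1})$ and $\tilde X_t-H(\tilde X_t)$. The displayed identity then holds by construction.

A $G$-solution has a positive density on $\mathbb R^n$ after $p$ steps. The $p$-step transition laws of $U$ are therefore mutually equivalent. By Doob's (1948) theorem, an invariant law of such a chain is unique and ergodic, and the chain converges to it in total variation from every starting point. With (7), this proves (ii) for $G$-solutions.

On the event $\{\tau\le k\}$, the process $\tilde X$ coincides from time $k$ onwards with the $G$-solution started from $\tilde X_k$. Letting first $t$ and then $k$ tend to infinity proves (ii) for $\tilde X$.

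(iii) Partial sums of stationary ergodic square integrable martingale differences satisfy the functional central limit theorem (Billingsley, 1999, §18). In the stationary sequence we also have $\max_{s\le t}|u_s|=o_P(\sqrt t)$. Finitely many initial terms do not affect the limit, so (ii) transfers it to $y$. The range of the covariance matrix is contained in $\mathcal Z$, and it equals $\mathcal Z$ by Theorem 1(iii).

(iv) For small $w$, Lemma 5 gives an invariant law $\pi_w$ for the chain $U$ associated with $G+\iota w$. These laws have uniformly exponential tails. Every limit point as $w\to0$ is invariant for $G$, so $\pi_w\to\pi$ weakly.

Put $\psi(x,w)=\mathbb EH(G(x)+\iota w+\xi_1)$, so that $\psi(x,0)=H(x)$. Take the expectation of one increment in (7) under $\pi_w$. This gives
$$\chi(G+\iota w)=\int\{\psi(x,w)-\psi(x,0)\}\,\pi_w(dx).$$
By (A3) and the Cauchy–Schwarz inequality, $\int(1+|e|)|\nabla f(e)|\,de<\infty$. Hence
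$$\partial_w\psi(x,w)=-\int H(G(x)+\iota(w+e))\,\nabla f(e)'\,de .$$
Since $H$ is Lipschitz, this derivative is bounded and is Lipschitz in $(x,w)$. It follows that
$$\chi(G+\iota w)=\Big\{\int\partial_w\psi(x,0)\,\pi(dx)\Big\}w+o(|w|).$$
By (9), $\chi$ is differentiable at $\mu$. Theorem 1(i) shows that $D\chi(\mu)$ maps into $\mathcal Z$ and that $D\chi(\mu)\Gamma z=z$ on $\mathcal Z$. These two facts give the stated range and formula. ∎

The formula in (iv) is Johansen's expression for the long-run impact matrix. Here $\alpha_\perp$ and $\beta_\perp$ are derived from the drift, and need not come from any one regime.

## 3 Reversion to Rank Statistics

### 3.1 The model on a network

Give each population $c\in\{1,\dots,C\}$ a nonempty reference group $N_c$ and a rank $1\le k_c\le|N_c|$. Let $m_c(\kappa)$ be the $k_c$th smallest of the values $\kappa_j$, $j\in N_c$, and consider

$$\Delta\kappa_{t+1,c}=\mu_c+\zeta_c\Delta\kappa_{t,c}+\lambda_c\{m_c(\kappa_t)-\kappa_{t,c}\}+\varepsilon_{t+1,c}. \tag{12}$$

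This has the form (1), with $\hat\Pi=\Pi$ and hyperplanes $\kappa_i=\kappa_j$. Minimum reversion is the case $N_c=\{1,\dots,C\}$, $k_c=1$. We assume that each $c$ satisfies one of

$$-1<\zeta_c\le0,\quad0\le\lambda_c<1+\zeta_c;\qquad\qquad0<\zeta_c<1,\quad0\le\lambda_c\le(1-\sqrt{\zeta_c})^2. \tag{13}$$

All the mortality estimates reported by Kleinow & Vellekoop (2018) lie in the first range.

A *split* is a nonempty proper set $J$ of populations such that, whenever $\lambda_c>0$,
$$c\in J\iff|N_c\cap J|\ge k_c .$$
When all members of a split lie below all other populations, (12) separates into two smaller models of the same kind. A member of $J$ follows rank $k_c$ in $N_c\cap J$. Any other population follows rank $k_c-|N_c\cap J|$ in $N_c\setminus J$. Let $\chi^J(\mu)$ be the drift vector of this separated model.

**Theorem 3.** *Under (13) and (A3), Theorems 1 and 2 apply to (12). Moreover:*

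*(i) For regular $\mu$, the co-integrating vectors are spanned by the differences $\kappa_i-\kappa_j$ with $\chi_i(\mu)=\chi_j(\mu)$. There is exactly one common trend for each distinct drift.*

*(ii) For any $\mu$, all differences $\kappa_{t,i}-\kappa_{t,j}$ are bounded in mean square if and only if*
$$\max_{c\in J}\chi^J_c(\mu)>\min_{c\notin J}\chi^J_c(\mu)\quad\text{for every split }J. \tag{14}$$
*In that case $\mu$ is regular.*

*(iii) Condition (14) holds for all $\mu$ if and only if there is no split.*

*Proof.* We first check (A1) and (A2). Set the intercepts and innovations to zero, and drop the index $c$.

If $\zeta>0$, the roots of $x^2-(1+\zeta-\lambda)x+\zeta$ satisfy $0<r_1\le r_2\le1$ and $r_1<1$. With $q_t=(\kappa_t-r_1\kappa_{t-1})/(1-r_1)$ we have
$$q_{t+1}=r_2q_t+(1-r_2)m,\qquad\kappa_{t+1}=r_1\kappa_t+(1-r_1)q_{t+1}.$$
If $\zeta<0$, choose $\theta\in(0,1)$ with $1-\lambda+\zeta/\theta>0$. With $q_t=\kappa_t-\theta\Delta\kappa_t$ we have
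$$\kappa_{t+1}=(1-\lambda+\zeta/\theta)\kappa_t-(\zeta/\theta)q_t+\lambda m,\qquad q_{t+1}=\theta\kappa_t+(1-\theta)\kappa_{t+1}.$$
If $\zeta=0$, the lagged coordinate only records the previous value and can be omitted.

In these coordinates every regime matrix is stochastic with a positive diagonal, which gives (A1). The recursion map also has the form $aI+(1-a)Q$, where $0<a<1$, $Q(0)=0$ and $Q$ is nonexpansive in the maximum norm. Ishikawa (1976) proved that the iterates of such an average converge whenever $Q$ is a nonexpansive self-map of a compact convex set. Applying this on balls gives (A2).

(i) Whether $\Pi(z)=0$ depends only on the ordering of the coordinates of $z$, ties included. So every vector ordered like $\chi(\mu)$ is a zero of $\Pi$. By Theorem 2(i), $\mathcal Z$ consists of the vectors that are constant on each group of populations with equal drift.

(ii) By Theorem 1(iv), all differences are bounded in mean square exactly when $\chi$ has equal coordinates throughout a neighbourhood of $\mu$. This also makes $\mu$ regular.

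Suppose (14) fails for $J$. For $s>0$, the separated model with intercept $\mu-s\Gamma\mathbf 1_J$ has drift $\chi^J(\mu)-s\mathbf 1_J$. Its solutions eventually keep $J$ strictly below the other populations, and from then on they solve (12). Hence
$$\chi(\mu-s\Gamma\mathbf 1_J)=\chi^J(\mu)-s\mathbf 1_J ,$$
which has unequal coordinates for every $s>0$.

Conversely, suppose $\mu_k\to\mu$ and each $\chi(\mu_k)$ has unequal coordinates. Along a subsequence, the set $J$ of populations with the smallest drift is fixed. It is a split because $\Pi(\chi(\mu_k))=0$. The solutions eventually solve the separated model, so $\chi^J(\mu_k)=\chi(\mu_k)$. By the continuity of $\chi^J$, (14) fails at $\mu$.

(iii) If $J$ is a split, then (14) fails at $\mu-s\Gamma\mathbf 1_J$ for large $s$. If there is no split, the condition is empty. ∎

For instance, suppose all populations follow the same rank of the whole group and every $\lambda_c$ is positive. Then there is no split. Under (13), reversion to the minimum, the median or any other rank therefore produces a single common trend for all intercepts.

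### 3.2 Co-integration created by noise

Take three populations with Gaussian innovations, $\zeta_c=0$ and $0<\lambda_c<1$. Populations 1 and 2 share the intercept $\mu_0$ and the rate $\lambda$, and revert to their own minimum. Population 3 reverts to the minimum of all three.

The only split is $J=\{3\}$. By Proposition 2 of Kleinow & Vellekoop (2018), the first two populations have drift
$$v=\mu_0-s\sqrt{\frac{\lambda}{2\pi(2-\lambda)}},\qquad s^2=\operatorname{Var}(\varepsilon_{t,1}-\varepsilon_{t,2}).$$
Theorem 3 shows that all differences are bounded in mean square exactly when $\mu_3>v$.

If $v<\mu_3<\mu_0$, population 3 would leave the others behind in the absence of noise, but with noise the three share one trend. The co-integration rank thus cannot be found from the coefficients of the model alone.

At $\mu_3=v$ the three drifts are equal, yet $\kappa_{t,3}-\kappa_{t,1}$ has variance of order $t$. The function $\chi$ takes its values in the half-plane $\{z_1=z_2\ge z_3\}$, which is the zero set of $\Pi$. The separated model shows that $\chi(\mu+z)=v\mathbf 1+z$ when $z_1=z_2>z_3$. By Theorem 1(i), $\mathcal Z$ is this half-plane. No limit law of $t^{-1/2}y_t$ is then Gaussian, so the exceptional set in Theorem 2 cannot be removed.

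## 4 Conclusions and Further Research

Under (A1)–(A3), the response of the drift to the intercept determines the co-integrating vectors and the cone in which the common trends move. Outside a closed null set of intercepts, it also supplies the long-run impact matrix of a Granger representation.

Two questions are left open. At irregular intercepts we have found the support of every limit law of $t^{-1/2}y_t$, but we have not proved that the limit law is unique. For the rank model, we have verified our assumptions only under (13). This leaves out, in particular, positive momentum with $\lambda_c>(1-\sqrt{\zeta_c})^2$, where a population overshoots its target.

## References

Akian, M., Gaubert, S. & Hochart, A. (2020). A game theory approach to the existence and uniqueness of nonlinear Perron–Frobenius eigenvectors. *Discrete Contin. Dyn. Syst.* 40, 207–231.

Balke, N. S. & Fomby, T. B. (1997). Threshold cointegration. *Int. Econ. Rev.* 38, 627–645.

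Bec, F. & Rahbek, A. (2004). Vector equilibrium correction models with non-linear discontinuous adjustments. *Econom. J.* 7, 628–651.

Bénilan, P. & Crandall, M. G. (1981). Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, 23–39. Johns Hopkins University Press.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5, 49–77.

Doob, J. L. (1948). Asymptotic properties of Markoff transition probabilities. *Trans. Amer. Math. Soc.* 63, 393–421.

Duffy, J. A. & Mavroeidis, S. (2024). Common trends and long-run identification in nonlinear structural VARs. arXiv:2404.05349.

Duffy, J. A., Mavroeidis, S. & Wycherley, S. (2023). Cointegration with occasionally binding constraints. arXiv:2211.09604.

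Engle, R. F. & Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. *Econometrica* 55, 251–276.

Evans, L. C. & Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Fayolle, G., Malyshev, V. A. & Menshikov, M. V. (1995). *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Ishikawa, S. (1976). Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.* 59, 65–71.

Johansen, S. (1995). *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Kleinow, T. & Vellekoop, M. H. (2018). Minimum reversion in multivariate time series. arXiv:1811.10558.

Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 366–372.

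Lins, B. (2023). A unified approach to nonlinear Perron–Frobenius theory. arXiv:2111.01219.

Merlet, G. (2007). A central limit theorem for stochastic recursive sequences of topical operators. *Ann. Appl. Probab.* 17, 1347–1361.

Merlet, G. (2008). Cycle time of stochastic max-plus linear systems. *Electron. J. Probab.* 13, 322–340.

Saikkonen, P. (2008). Stability of regime switching error correction models under linear cointegration. *Econometric Theory* 24, 294–318.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vincent, J.-M. (1997). Some ergodic results on stochastic iterative discrete events systems. *Discrete Event Dyn. Syst.* 7, 209–232.
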